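\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\title[The exact region determined by $\phi$, $\gamma$ and $\rho$]{The exact region determined by Spearman's footrule, Gini's gamma and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The (weak) concordance measures of a bivariate copula constrain each other, and the constraints involving Spearman's rho have been the hardest to find. We determine all triples of values that Spearman's footrule, Gini's gamma and Spearman's rho can take simultaneously. They form a convex body, whose upper and lower boundary we describe by a two-parameter family of copulas and their reflections. Each of these copulas is supported on finitely many line segments and is found by solving at most one piecewise quadratic equation in one unknown. The recently determined rho--footrule and rho--gamma regions are projections of this body.
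\end{abstract}

\maketitle

\section{Introduction}

A concordance measure summarizes the dependence between two continuous random variables by a single number, computed from their copula. The classical examples are Spearman's rho, Kendall's tau, Gini's gamma and Blomqvist's beta, together with Spearman's footrule, which is a weak concordance measure; see \cite{GNB,Nels}. When several of them are specified at once, one needs to know whether any copula has the given values. The set of all attainable combinations is called the exact region of the measures.

For pairs of classical measures these regions are now known. The region of rho and tau was found in \cite{SPT}, and that of footrule and gamma in \cite{KM}. For rho and footrule, the lower boundary was obtained in \cite{KS}, and the upper one was estimated in \cite{KS,TST} and then determined by Ansari and Rockel \cite{AR}. The last pair, rho and gamma, was settled by Ansari, Rockel and Steinma{\ss}l \cite{ARS}. In these two cases the boundary consists of infinitely many algebraic arcs.

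Much less is known about triples. Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar \cite{KLMS} showed that footrule, gamma and tau determine a polyhedron. They observed that footrule and gamma together carry the same information as the footrules of a copula and of its reflection, so that reflection acts linearly on the region. Two triples containing beta are treated in \cite{FT,KM26}. None of these three triples contains Spearman's rho.

In this paper we answer the question of \cite{KLMS} with rho in place of tau: we find the exact range of Spearman's rho when footrule and gamma are both given. For every linear combination of the three measures in which rho has a nonzero coefficient, we construct a maximizing copula and characterize all maximizers. This gives a two-parameter family of sharp inequalities, of which the bounds in \cite{AR,ARS} and the lower bound in \cite{KS} are one-parameter subfamilies. The pairwise regions do not determine the answer. For instance, if footrule and gamma both vanish, then $|\rho|\le\frac5{16}-\frac{\sqrt6}{36}\approx0.2445$, while the pairwise regions allow $\rho=-0.33$.

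The proof uses the duality of optimal transport. From \cite{ARS} we take the separation of signs and magnitudes and the idea of gluing dual potentials. Lemma~\ref{lem:curve} extends the optimizer and the periodic potential of \cite{AR} from the uniform density to certain step densities. This extension is needed because the ordinal sums used in \cite{ARS} no longer suffice: concordant and discordant mass may have to share the same range of magnitudes. Apart from the footrule--gamma region, everything needed for the main theorem is proved below.

Section~\ref{sec:prelim} fixes the notation and restates the problem in terms of pairings of the unit interval. Section~\ref{sec:tools} develops tools for constructing pairings and proving their optimality. Section~\ref{sec:region} contains the extremal pairings, the main theorem and some examples. The final section discusses the spread of Spearman's rho.

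\section{Preliminaries}\label{sec:prelim}

Let $\lambda$ be the Lebesgue measure on $\II=[0,1]$, and write $x^\pm=\max\{\pm x,0\}$. The set of bivariate copulas is denoted by $\CC$, and $M(u,v)=\min\{u,v\}$. If $(U,V)$ has distribution function $C\in\CC$, then
$$\phi(C)=1-3\EE|U-V|,\quad \gamma(C)=2\EE\big(|U+V-1|-|U-V|\big),\quad \rho(C)=12\EE(UV)-3 .$$
These maps are affine and continuous on the compact convex set $\CC$. Hence
$$\Omega_{\phi,\gamma,\rho}=\{(\phi(C),\gamma(C),\rho(C))\mid C\in\CC\}$$
is compact and convex. As in \cite{KLMS}, passing from $(U,V)$ to $(U,1-V)$ shows that it is invariant under the involution
$$\mathcal A(\phi,\gamma,\rho)=(\phi-\tfrac32\gamma,-\gamma,-\rho).$$

\begin{proposition}[\cite{KM}]\label{prop:quad}
The set $\Omega_{\phi,\gamma}=\{(\phi(C),\gamma(C))\mid C\in\CC\}$ is the quadrilateral with vertices $(-\frac12,-1)$, $(-\frac12,-\frac12)$, $(\frac14,\frac12)$ and $(1,1)$.
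\end{proposition}

Let $\Delta=\{(x,y)\mid 0\le x\le y\le1\}$. The \emph{load} of a measure on $\Delta$ is the sum of its two marginals. A \emph{pairing} is a pair $\pi=(\pi_+,\pi_-)$ of nonnegative measures on $\Delta$ whose loads add up to $\lambda$. We call $\pi_+$ its \emph{positive} part and $\pi_-$ its \emph{negative} part.

Given $C\in\CC$, put $X=2U-1$ and $Y=2V-1$. The \emph{pairing of $C$} is defined by letting $2\pi_\pm$ be the distribution of $(\min\{|X|,|Y|\},\max\{|X|,|Y|\})$ restricted to the event $\pm XY>0$. The following is a version of \cite[Lemma 3.1]{ARS}.

\begin{lemma}\label{lem:pairing}
Every pairing is the pairing of some copula. If $\pi$ is the pairing of $C$, then
$$\phi(C)=6\int x\,d\pi_+-\tfrac12,\quad \gamma(C)=4\int x\,d(\pi_+-\pi_-),\quad \rho(C)=6\int xy\,d(\pi_+-\pi_-).$$
\end{lemma}

\begin{proof}
Draw $(x,y)$ and a sign $S$ according to $2\pi$, and let $(|X|,|Y|)$ be $(x,y)$ or $(y,x)$ with equal probability. Give $X$ an independent fair sign, and choose the sign of $Y$ so that $XY$ has sign $S$. Then $X$ and $Y$ are uniform on $[-1,1]$, which proves the first claim. The formulas follow from $XY=Sxy$, $|X\mp Y|=y\mp Sx$ and $\EE(x+y)=1$.
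\end{proof}

Our pairings consist of finitely many segments, each carrying a uniformly distributed mass; segments of mass zero are ignored. A segment from $(x_0,y_0)$ to $(x_1,y_1)$ with mass $m$ contributes
\begin{equation}\label{eq:segment}
\tfrac m2(x_0+x_1)\qquad\text{and}\qquad \tfrac m6(2x_0y_0+x_0y_1+x_1y_0+2x_1y_1)
\end{equation}
to the integrals of $x$ and $xy$, respectively. A polygonal path will be given by its starting point and its successive edge vectors.

For $b,c\in\RR$ we put $t=\frac12(b+c)$ and
$$J_{b,c}(\pi)=\int x(y-b)\,d\pi_++\int x(c-y)\,d\pi_- .$$
By Lemma~\ref{lem:pairing}, the pairing of $C$ satisfies
\begin{equation}\label{eq:J}
6J_{b,c}(\pi)=\rho(C)-(b-c)\phi(C)-\tfrac32c\,\gamma(C)-\tfrac12(b-c).
\end{equation}
We call $\pi$ \emph{optimal} if it is the unique maximizer of $J_{b,c}$.

\section{Optimal pairings}\label{sec:tools}

Throughout this section $b$ and $c$ are fixed. Put $f_0(x)=\frac12x(c-x)$ and note that
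\begin{equation}\label{eq:f0}
x(c-y)=f_0(x)+f_0(y)+\tfrac12(y-x)(y-x-c).
\end{equation}
We begin with a criterion for optimality. Its uniqueness part is in the spirit of \cite{HW}.

\begin{lemma}\label{lem:cert}
Let $f$ be a Lipschitz function on $\II$ such that, for $(x,y)\in\Delta$,
\begin{align}
f(x)+f(y)&\ge x(y-b)\quad\text{if } y\ge t,\label{eq:plus}\\
f(x)+f(y)&\ge x(c-y)\quad\text{if } y\le t.\label{eq:minus}
\end{align}
If $\pi$ is a pairing such that $f(x)+f(y)$ equals $x(y-b)$ $\pi_+$-a.e.\ and $x(c-y)$ $\pi_-$-a.e., then $\pi$ is optimal.
\end{lemma}

\begin{proof}
The two right-hand sides differ by $2x(y-t)$, so both inequalities hold on all of $\Delta$. Hence $J_{b,c}(\pi')\le\int f\,d\lambda=J_{b,c}(\pi)$ for every pairing $\pi'$, and every maximizer satisfies the same equalities as $\pi$.

The marginals of a pairing are absolutely continuous. We may therefore consider only pairs with $x>0$, $y\notin\{t,1\}$ and $f$ differentiable at $y$. Such a pair can only be positive if $y>t$ and negative if $y<t$. If equality holds at $(x,y)$ with $x<y$, then $f'(y)=x$ for $y>t$ and $f'(y)=-x$ for $y<t$. So $x$ is determined by $y$.

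In this situation equality cannot also hold at $(y,y)$. For $y>t$, applying \eqref{eq:plus} to $(y,y')$ with $y'\downarrow y$ would give $f'(y)\ge y>x$. For $y<t$, the function $f-f_0\ge0$ would vanish at $y$, so $f'(y)=\frac c2-y$ and $y-x=\frac c2$. Then \eqref{eq:f0} would give $f(x)+f(y)\ge x(c-y)+\frac18c^2>x(c-y)$.

Thus all maximizers are concentrated on a single graph $x=\chi(y)\le y$. Let $\sigma$ be the difference of the second marginals of $\pi_++\pi_-$ for two maximizers. Their loads agree, so $\sigma=-\chi_*\sigma$, where $\chi_*$ denotes the push-forward. Hence $|\sigma|\le\chi_*|\sigma|$, and equality holds because the total masses are equal. It follows that $\int(y-\chi(y))\,d|\sigma|=0$, so $\chi_*\sigma=\sigma$ and $\sigma=0$.
\end{proof}

We use two building blocks. Let $[r,R]$ be an interval with midpoint $z$, and let $\kappa=\frac12\min\{c^+,R-r\}$. The \emph{core} on $[r,R]$ consists of two negative segments. One joins $(r,R)$ to $(z-\kappa,z+\kappa)$ and has mass $z-\kappa-r$. The other joins $(z-\kappa,z-\kappa)$ to $(z+\kappa,z+\kappa)$ and has mass $\kappa$. The load of the core is $\lambda$ restricted to $[r,R]$. Define
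$$q(x)=f_0(x)+g(|x-z|),\qquad g(s)=s\,(s-\tfrac c2)^+ .$$
As $g$ is convex and nondecreasing on $[0,\infty)$, we have $g(|x-z|)+g(|y-z|)\ge2g(\frac{y-x}2)$ for $x\le y$. By \eqref{eq:f0},
\begin{equation}\label{eq:q}
q(x)+q(y)\ge x(c-y)\quad\text{for } x\le y,\text{ with equality on the core.}
\end{equation}

Let $\Gamma$ be a polygonal path from $(0,a)$ to $(r,R)$, $r\le R$, along which $x$ increases and $y$ decreases. It may be a single point. We say that a continuous function $f$ \emph{follows} $\Gamma$ if
$$f(0)+f(a)=0,\qquad\text{and}\qquad f'(x)=c-y,\quad f'(y)=-x\quad\text{along the edges of }\Gamma .$$
Differentiation along $\Gamma$ shows that then $f(x)+f(y)=x(c-y)$ on $\Gamma$.

The second building block is the \emph{fork} of width $h$. It consists of a negative segment from $(0,t)$ to $(h,t-\frac h2)$ and a positive segment from $(0,t)$ to $(h,t+\frac h2)$, each of mass $\frac h2$. It has the following property.
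\begin{itemize}
\item[(F)] If $f$ follows the negative segment, $f'(y)=2(y-t)$ on $(t,t+\frac h2)$, and $f$ is convex on $[t,\infty)$, then \eqref{eq:plus} holds for $0<x\le h$, with equality on the positive segment.
\end{itemize}
Indeed, $f(t+\frac x2)=f(t-\frac x2)$ gives the equality, and $y=t+\frac x2$ minimizes $f(y)-xy$ on $[t,\infty)$.

\begin{lemma}\label{lem:glue}
Let $c>0$ and $R-r\ge c$. Suppose that $f\colon[0,r]\cup[R,\infty)\to\RR$ follows $\Gamma$, is convex and nondecreasing on $[a,\infty)$, and satisfies
\begin{equation}\label{eq:match}
f(R)-f(r)=\tfrac12(R-r)(c-r-R).
\end{equation}
Extend $f$ by $f=q$ on $(r,R)$. Then:
\begin{enumerate}
\item[(i)] $f$ is continuous and satisfies \eqref{eq:minus}, with equality on $\Gamma$ and on the core on $[r,R]$;
\item[(ii)] if $F$ is differentiable on $[r,R]$, $F(x)-\frac12x^2$ is concave there, $F\le f$ at $r$ and $R$, $F'(r)\le c-R$ and $F'(R)\ge-r$, then $F\le f$ on $[r,R]$.
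\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $f(r)+f(R)=r(c-R)=q(r)+q(R)$, and \eqref{eq:match} says that $f(R)-f(r)=q(R)-q(r)$. So $f$ is continuous. It follows the path obtained by prolonging $\Gamma$ along the core to $(r',R')=(z-\frac c2,z+\frac c2)$. In particular, $f$ is convex on $[R',\infty)$, and for $x\le r'$ the minimum of $f(y)+xy$ over $y\ge R'$ is attained on this path. This proves $f(x)+f(y)\ge x(c-y)$ when $x\le r'$ and $y\ge R'$.

Since $y-x\ge c$ along the path, $f-f_0$ decreases on $[0,r']$, vanishes on $[r',R']$ and increases on $[R',\infty)$. Now replace an arbitrary pair $x\le y$ by $(\min\{x,r'\},\max\{y,R'\})$. This does not increase the values of $f-f_0$ and does not decrease the last term of \eqref{eq:f0}. So the inequality holds for all pairs.

(ii) The parabolas $q_\pm(x)=f_0(x)+(x-z)^2\pm\frac c2(x-z)$ have second derivative $1$. Moreover, $q_+(r)=f(r)$, $q_+'(r)=c-R$, $q_-(R)=f(R)$ and $q_-'(R)=-r$. Therefore $F\le\min\{q_+,q_-\}\le q$ on $[r,R]$.
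\end{proof}

The next lemma supplies the positive part of a pairing. Let $b>0$, and let $d\colon\RR\to[0,1]$ be a step function vanishing outside $\II$. Winding it around a circle of length $b$ gives the periodic density
$$\bar d(x)=\sum_{i\in\mathbb Z}d(x+ib).$$
We call a segment \emph{balanced} if $\bar d$ has the same integral over its two projections.

\begin{lemma}\label{lem:curve}
Let $T_0$ be a polygonal path from $(x_0,y_0)\in\Delta$ to $(y_0,x_0+b)$, with nondecreasing coordinates and balanced edges. Let $T$ be the union of its images under all integer powers of the map $(x,y)\mapsto(y,x+b)$.
\begin{enumerate}
\item[(i)] There is a convex function $p$ with $p(x)+p(y)\ge x(y-b)$ on $\RR^2$ and equality on $T$. Its subdifferential satisfies $y-b\in\partial p(x)$ and $x\in\partial p(y)$ for $(x,y)\in T$.
\item[(ii)] Suppose that $\bar d$ is constant inside each projection of each edge, $d=0$ on $(0,x_0)$ and $d=1$ on $(y_0,1)$. Then $d$ is the density of the load of a measure consisting of finitely many segments of $T\cap\Delta$.
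\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $T$ is an unbounded nondecreasing curve in $\{x\le y\}$. So there is a convex $p$ with $y-b\in\partial p(x)$ on $T$, and the invariance of $T$ gives $x\in\partial p(y)$. Hence $p(x)+p(y)-x(y-b)$ is constant along $T$, and adding a constant to $p$ makes it zero. For fixed $x$, the function $p(y)-xy$ is minimal when $(x,y)\in T$.

(ii) Subdivide $T_0$ so that $d$ is constant inside the projections of all images of each edge. An edge with projections $I_0,I_1$ generates intervals $I_{i+2}=I_i+b$, $i\in\mathbb Z$, and the intervals coming from all edges tile $\RR$. Let $d_i$ be the value of $d$ on $I_i$, and let $\nu_i=d_i|I_i|$. On the edge of $T$ with projections $I_i,I_{i+1}$ put the mass
\begin{equation}\label{eq:mass}
m_i=\nu_i-\nu_{i-1}+\nu_{i-2}-\cdots=\nu_{i+1}-\nu_{i+2}+\cdots .
\end{equation}
The two sums agree because the edge is balanced. Since $m_{i-1}+m_i=\nu_i$, the load is correct. It remains to show that $m_i\ge0$.

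We may assume that some $\nu_i$ is positive. Then $|I_0|,|I_1|>0$, and there is $N\ge1$ with $d_1=\dots=d_N=1$ and $d_i=0$ for $i<0$ and for $i>N$. So $m_i=0$ unless $0\le i<N$. For such $i$ put
\begin{align*}
P&=d_i+d_{i-2}+\cdots, & P'&=d_{i-1}+d_{i-3}+\cdots,\\
Q&=d_{i+1}+d_{i+3}+\cdots, & Q'&=d_{i+2}+d_{i+4}+\cdots .
\end{align*}
Then $P\ge P'$ and $Q\ge Q'$, and the balance reads $(P+Q')|I_i|=(P'+Q)|I_{i+1}|$. Therefore
$$m_i=P|I_i|-P'|I_{i+1}|=\frac{PQ-P'Q'}{P'+Q}\,|I_i|\ge0 . \qedhere$$
\end{proof}

In the next section we prescribe a few segments, let $d$ be $1$ minus the density of their load on $\II$, and add the measure from Lemma~\ref{lem:curve}(ii) to the positive part. We call the resulting pairing the \emph{completion} of the prescribed segments along $T_0$. On the added segments, the equality required in Lemma~\ref{lem:cert} holds whenever $f=p$ on $\{d>0\}$. This will be clear from the definition of $f$ in each case.

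\section{Exact region phi-gamma-rho}\label{sec:region}

We now construct the optimal pairing for every $(b,c)\in\RR^2$. The first lemma covers the elementary cases.

\begin{lemma}\label{lem:easy}
If $t\ge1$, the core on $\II$ is optimal. If $t<1$ and $b\le0$, the pairing concentrated on the diagonal $x=y$, negative for $x<t$ and positive for $x>t$, is optimal.
\end{lemma}

\begin{proof}
In the first case take $f=q$ and use \eqref{eq:q}. In the second take $f(x)=\max\{f_0(x),\frac12x(x-b)\}$. Then \eqref{eq:plus} follows from $(y-x)^2-b(y-x)\ge0$. For $0\le x\le y\le t$ we have $y-x\le c$, so \eqref{eq:minus} follows from \eqref{eq:f0}.
\end{proof}

Until the end of Lemma~\ref{lem:cover} we assume that $b>0$ and $t<1$. Put
$$k=\lfloor1/b\rfloor,\quad \varepsilon=1-kb,\quad j=\begin{cases}k;&\varepsilon\le t,\\ k+1;&\varepsilon>t,\end{cases}\quad e=|1-jb|,\quad E=|t-\varepsilon|-kc .$$
Then $j\ge1$, and
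\begin{equation}\label{eq:ident}
e+jc=t-E=2kt+2\min\{t,\varepsilon\}-1 .
\end{equation}
Winding $\lambda$ around the circle gives the density $n$, equal to $k+1$ on $(0,\varepsilon)$ and to $k$ on $(\varepsilon,b)$. If the load of the prescribed segments lies in $[0,b]$, then on this interval $\bar d$ is $n$ minus the density of the load.

For fixed $b$, the right-hand side of \eqref{eq:ident} is strictly increasing in $c$ and vanishes at some $c_0\le0$. For $c=c_0$, the optimal pairing in the next lemma has no negative part. It remains optimal for $c<c_0$, because $J_{b,c}\le J_{b,c_0}$ with equality at this pairing. So we may assume that $e+jc\ge0$.

\begin{lemma}\label{lem:first}
Let $e+jc\ge0$, and suppose that $c\le0$, or $k=0$, or $\frac e{2j}\le\frac E{2k+1}$. Put
$$u=\min\Big\{\frac{e-jc^-}{2j},\frac{|t-\varepsilon|-kc^+}{2k+1}\Big\},\quad r_1=2ju,\quad R_1=t-(2k+1)u,\quad \mu=\frac{e+jc-r_1}2 .$$
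The optimal pairing is a completion of the negative segment from $(0,t)$ to $(r_1,R_1)$ with mass $ju$, together with
\begin{itemize}
\item the negative segment from $(r_1,R_1)$ to $(r_1+\mu,R_1-\mu)$ with mass $\mu$, if $c\le0$;
\item the core on the interval $[r,R]$ of length $2\mu$ concentric with $[r_1,R_1]$, if $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $u\ge0$, $2\mu\ge jc^+$ and $D:=R_1-r_1-2\mu=E-(2k+1)u\ge kc^-$. Hence
$$0\le r_1\le R_1\le t\le 2t-R_1\le b-r_1 .$$
Since $r_1\le e$ and $t-R_1\le|t-\varepsilon|$, the density $n$ equals $k+1$ on $(0,r_1)$, $j$ on $(R_1,2t-R_1)$ and $k$ on $(b-r_1,b)$.

Let $T_0$ run from $(0,t)$ to $(t,b)$, with first edge $(2ju,(2k+1)u)$ and last edge $((2k+1)u,2ju)$. On their projections $\bar d$ takes the values $k+\frac12,\,j$ and $\frac{2jk}{2k+1},\,k$, respectively, so these edges are balanced. The prescribed segments have total load $e+jc$. By \eqref{eq:ident}, $\bar d$ therefore has equal integrals over $[0,t]$ and $[t,b]$, and hence over $[r_1,R_1]$ and $[2t-R_1,b-r_1]$. The last two intervals are the projections of the middle part of $T_0$. We choose this part according to which term attains the minimum defining $u$.
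\begin{enumerate}
\item[(a)] $c\le0$, first term. Then $\mu=0$ and $\bar d=n$ on both intervals. Matching equal masses gives balanced edges with slopes $n(x)/n(y)\in[1,\infty]$.
\item[(b)] $c\le0$, second term. Then $D=k|c|$, and $n$ equals $k+1$ on the first interval and $k$ on the second. Take the edges $(\mu,\mu)$, $(k|c|,(k+1)|c|)$, $(\mu,\mu)$.
\item[(c)] $c>0$, first term. Then $2\mu=jc$ and $n=j$ on both intervals. Take the edges $(\frac D2,\frac D2)$, $(jc,(j-1)c)$, $(\frac D2,\frac D2)$.
\item[(d)] $c>0$, second term only. Then $k=0$, $D=0$ and $\bar d=0$ on both intervals. Take a single edge.
\end{enumerate}
Let $p$ be as in Lemma~\ref{lem:curve}. For $(x,y)$ on the first prescribed segment, the points $(x,2t-y)$ and $(y,b-x)$ lie on $T_0$. Thus $c-y\in\partial p(x)$ and $-x\in\partial p(y)$. Also $p(0)+p(t)=0$, so $p$ follows this segment.

Suppose that $c\le0$. We take $f=p$, so \eqref{eq:plus} holds. If $x\le r_1$ or $R_1\le y\le t$, then \eqref{eq:minus} follows from convexity in the other variable, since the minimum is attained on the first segment. On $[r_1,R_1]$ the function $p(x)-\frac12x^2$ is convex. Expanding $p$ at $r_1$ and at $R_1$ gives
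$$p(x)+p(y)-x(c-y)\ge\tfrac12(x+y-r_1-R_1)^2\qquad\text{for } x,y\in[r_1,R_1].$$
In case (b), both sides vanish on the second prescribed segment.

Suppose that $c>0$. Then $p$ also follows the prolongation of the first segment by the edge $(\frac D2,-\frac D2)$, which ends at $(r,R)$. On $(r,R)$ the derivative $p'$ is affine and runs from $c-R$ to $-r$, with slope in $[0,1]$. So \eqref{eq:match} holds for $p$. Apply Lemma~\ref{lem:glue} with $f=p$ outside $(r,R)$ and $F=p$. It gives \eqref{eq:minus} and $f\ge p$, and the latter implies \eqref{eq:plus}.

In both cases Lemma~\ref{lem:cert} applies.
\end{proof}

In the remaining cases $k\ge1$ and $c>0$. For $w\ge0$ define
$$u=\frac{(E-w)^+}{2k+1},\qquad h=\frac{(w-E)^+}{k-\frac12},\qquad A=e-2ju-jw,\qquad B=c-w-h,$$
$$\Phi(w)=AB-(A+jB)(w+h)-jw(2h+w)-(j-k)h^2 .$$
Note that $uh=0$ and
\begin{equation}\label{eq:E}
(2k+1)u+w-(k-\tfrac12)h=E .
\end{equation}

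\begin{lemma}\label{lem:second}
Let $k\ge1$ and $c>0$, and suppose that $A$, $B$ and $\Phi$ are positive at $w=0$. Then there is $w>0$ with $A,B\ge0$ and $\Phi(w)=0$. For such $w$, define a negative path $\Gamma$ as follows.
\begin{itemize}
\item If $j=k$, it starts at $(0,t-\frac h2)$ and has edges $(2ku,-(2k+1)u)$ and $(kw,-(k+1)w)$, with masses $ku$ and $kw$.
\item If $j=k+1$, it begins with the negative segment of the fork of width $h$, and continues with edges $(2ju,-(2k+1)u)$ and $((j+1)w,-jw)$, with masses $ju$ and $jw$.
\end{itemize}
Let $(r,R)$ be its endpoint. The optimal pairing is a completion of $\Gamma$, the core on $[r,R]$ and, if $j=k+1$, the positive segment of the fork.
\end{lemma}

\begin{proof}
As $w$ grows, $\min\{A,B\}$ eventually reaches zero, and at that moment $\Phi\le0$. This gives the root. Put $\ell=A+jB$. The equation $\Phi=0$ implies $AB>0$ and $\ell(w+h)\le AB$. Hence $\ell c\le\ell B+AB\le\ell^2$, that is, $\ell\ge c$.

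The tables list the edges of $T_0$, together with the values of $\bar d$ on their two projections. The left table is for $j=k$ and the right one for $j=k+1$. All the edges are balanced.
$$\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
(2ku,(2k+1)u)&k+\frac12&k\\
(A+kw,A+kw)&k&k\\
(kB,(k-1)B)&k-1&k\\
((k+1)w,kw)&\frac{k^2}{k+1}&k\\
((2k+1)u,2ku)&\frac{2k^2}{2k+1}&k
\end{array}\qquad
\begin{array}{l|c|c}
(2ju,(2k+1)u)&k+\frac12&j\\
((j+1)w,jw)&\frac{j^2}{j+1}&j\\
(jB,kB)&k&j\\
(A+jw+h,A+jw+h)&k&k\\
((2k+1)u,2ju)&\frac{2jk}{2k+1}&k
\end{array}$$

\emph{Case $j=k$.} Put $a=t-\frac h2$. By \eqref{eq:E} we have $\varepsilon-r=A$ and $R-\varepsilon=kB$, so $R-r=\ell$. Start $T_0$ at $(0,a)$. Its horizontal increments add up to $a$, and its vertical ones to $a-B-w=b-a$. So it ends at $(a,b)$, and $\bar d$ has the listed values.

Let $f=p$ on $[R,\infty)$, and define $f$ on $[0,r]$ by $f(0)=p(0)$ and $f'(x)=c-y$ along $\Gamma$. The last two edges of $T_0$ show that $f$ follows $\Gamma$. It is nondecreasing on $[a,\infty)$ since $0\in\partial p(a)$. The difference $f'-p'$ vanishes on $(0,2ku)$, and then grows linearly from $h$ to $h+w$ on an interval of length $kw$. So $f\ge p$ on $[0,r]$, and
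$$f(r)-p(r)=kw(h+\tfrac w2).$$
On $(r,R)$ we have $p'(x)=x-r-R+\frac1k(R-\max\{x,\varepsilon\})$, whence
$$p(R)-p(r)=-\tfrac12\ell(r+R)+AB+\tfrac12kB^2 .$$
Therefore the left side of \eqref{eq:match} exceeds the right side by $\frac12\Phi(w)=0$. On $[r,R]$ we have $p''\le1$, and $p'$ runs from $c-R-h-w$ to $-r$. Lemma~\ref{lem:glue} with $F=p$ now gives \eqref{eq:minus} and $f\ge p$, and hence \eqref{eq:plus}.

\emph{Case $j=k+1$.} By \eqref{eq:ident} and \eqref{eq:E} we have $R-r=\ell$ and $\varepsilon-(2t-R)=kB$. Start $T_0$ at $(h,t+\frac h2)$. Its horizontal increments add up to $t-\frac h2$, and its vertical ones to $t-\frac h2-B-w=b-t+\frac h2$. So it ends at $(t+\frac h2,b+h)$, and $\bar d$ has the listed values.

Let $f=p$ on $[t+\frac h2,\infty)$, let $f'(y)=2(y-t)$ on $(t,t+\frac h2)$, and let $f$ follow $\Gamma$. Since $h\in\partial p(t+\frac h2)$, the function $f$ is convex and nondecreasing on $[t,\infty)$. Equality at the end of the positive segment of the fork gives $f(h)=p(h)$. The first two edges of $T_0$ then give $f=p$ on $[h,r]$.

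Now move to the left from $t+\frac h2$. The difference $p'-f'$ vanishes on an interval of length $(2k+1)u$. It grows linearly from $0$ to $h$ on an interval of length $h$, and then from $h$ to $h+w$ on an interval of length $jw$, which ends at $R$. So $f\ge p$ on $[R,\infty)$, and
$$f(R)-p(R)=\tfrac12h^2+jw(h+\tfrac w2).$$
On $(r,R)$ we have $p'(x)=c-R+x-r-\frac1j\min\{x-r,jB\}$, whence
$$p(R)-p(r)=\ell c-\tfrac12\ell(r+R)-AB-\tfrac12jB^2 .$$
Therefore the left side of \eqref{eq:match} exceeds the right side by $-\frac12\Phi(w)=0$. On $[r,R]$ we have $p''\le1$, and $p'$ runs from $c-R$ to $-r+h+w$. Lemma~\ref{lem:glue} with $F=p$ gives \eqref{eq:minus} and $f\ge p$ on $[h,\infty)$. This proves \eqref{eq:plus} for $x\ge h$, and (F) proves it for the remaining $x$.

In both cases Lemma~\ref{lem:cert} applies.
\end{proof}

In the last family the pairing splits at a point $\alpha\in[0,1)$, so that it is the pairing of an ordinal sum. Write $1-\alpha=ib+\eta$ with an integer $i\ge0$ and $0\le\eta<b$. Define $l\in(0,\frac b2]$ by
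\begin{equation}\label{eq:l}
il+\min\{l,\eta\}=\tfrac12(1-\alpha).
\end{equation}
Put $v=(\alpha-t)^+$. For those $\alpha$ with $3v\le(t-c)^+$, define
$$K(\alpha)=\alpha+l-b-2v,\qquad \Psi(\alpha)=l^2+\eta(b-2l)-G(\alpha),$$
$$G(\alpha)=\begin{cases}4\alpha(t-\alpha)+\alpha(\alpha-c)^+;&v=0,\\ 4v(t-c-v)+(t-3v)(t-c-3v);&v>0.\end{cases}$$
The functions $K$ and $\Psi$ are continuous, since $\eta$ jumps only where $l=\frac b2$.

\begin{lemma}\label{lem:third}
Let $k\ge1$ and $c>0$. Suppose that $\alpha\in(0,1)$ satisfies $3v\le(t-c)^+$, $K(\alpha)\ge0$ and $\Psi(\alpha)=0$. Then the optimal pairing is a completion of the fork of width $2v$ and the core on $[2v,\alpha-2v]$.
\end{lemma}

\begin{proof}
Here $d$ is the indicator function of $[\alpha,1]$. Let $T_0$ start at $(\alpha,\alpha+l)$ and have the edges
$$(\eta,\eta+b-2l),\ (l-\eta,l-\eta)\ \text{ if }\eta\le l,\qquad (\eta-l,\eta-l),\ (2l-\eta,b-\eta)\ \text{ if }\eta>l .$$
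They are balanced by \eqref{eq:l}, and their slopes are at least $1$. Integrating $p'$ over $[\alpha,\alpha+l]$ and using $p(\alpha)+p(\alpha+l)=\alpha(\alpha+l-b)$, we obtain in both cases
$$4p(\alpha)=2\alpha(\alpha-b)+l^2+\eta(b-2l).$$
Put $r=2v$ and $R=\alpha-2v$. Then $4q(R)=2\alpha(\alpha-b)+G(\alpha)$, so $\Psi(\alpha)=0$ means that $p(\alpha)=q(R)$. Furthermore, $K(\alpha)\ge0$ gives $p'\ge2v$ on $(\alpha,\infty)$.

Consider the convex function
$$F(x)=\max_{y\ge\alpha}\big(x(y-b)-p(y)\big).$$
For $x\le\alpha+l-b$ it equals $x(\alpha-b)-p(\alpha)$, and for larger $x$ it equals $p$. The part of $T$ from $(\alpha+l-b,\alpha)$ to $(\alpha,\alpha+l)$ has the edges of $T_0$ with their coordinates interchanged. Hence $F$ is differentiable on $[0,\alpha]$, with $F''\le1$ and $F'(\alpha)=\alpha+l-b\ge2v$.

Suppose first that $\alpha\le c$. Then $v=0$ and $q=f_0$ on $[0,\alpha]$. Let $f=f_0$ on $[0,\alpha]$ and $f=p$ on $[\alpha,\infty)$. The convex function $F-f_0$ vanishes at $\alpha$, and its value at $0$ is $-f_0(\alpha)\le0$. So $F\le f_0$ on $[0,\alpha]$ and $p\ge f_0$ on $[\alpha,\infty)$. Thus $f\ge F$, which gives \eqref{eq:plus}. Since $f(y)+xy$ is nondecreasing for $y\ge\alpha$, it suffices to check \eqref{eq:minus} for $y\le\alpha$ and for $x=y\ge\alpha$. These cases follow from \eqref{eq:q} and from $p\ge f_0$.

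Suppose now that $\alpha>c$. Then $R-r\ge c$. Let $\Gamma$ be the segment from $(0,\alpha-v)$ to $(r,R)$. Let $f=p$ on $[\alpha,\infty)$, let $f'(y)=2(y-t)$ on $(R,\alpha)$, and let $f$ follow $\Gamma$. Then $f$ is convex and nondecreasing on $[\alpha-v,\infty)$. We have $f(R)=f(\alpha)=q(R)$ and $f(r)+f(R)=q(r)+q(R)$, so \eqref{eq:match} holds.

On $[R,\alpha]$ we have $F'(x)\ge2v-(\alpha-x)\ge f'(x)$. So $F\le f$ there, and $F'(R)\ge0$. Moreover, $F(r)=f(r)$ and $F'(r)=\alpha-b\le c-R$. Lemma~\ref{lem:glue} gives \eqref{eq:minus} and $f\ge F$ on $[r,\infty)$. For $x\ge r$, the minimum of $f(y)-xy$ over $y\ge\alpha-v$ is attained at some $y\ge\alpha$, and \eqref{eq:plus} follows. For the remaining $x$ it follows from (F).

In both cases Lemma~\ref{lem:cert} applies.
\end{proof}

It remains to see that no parameters have been left out.

\begin{lemma}\label{lem:cover}
Let $k\ge1$ and $c>0$. If neither Lemma~\ref{lem:first} nor Lemma~\ref{lem:second} applies, then some $\alpha$ satisfies the assumptions of Lemma~\ref{lem:third}.
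\end{lemma}

\begin{proof}
If $E>0$, the failure of Lemma~\ref{lem:first} means that $A>0$ at $w=0$. Then also $B=c>0$ and $\Phi(0)=AB>0$, which is excluded. So $E\le0$. We will use that $\Phi(0)\le0$ whenever $A,B\ge0$ at $w=0$, since otherwise Lemma~\ref{lem:second} would apply.

We claim that $K(t)\ge0$. This is clear if $t\ge b$. If $t<b$ and $d$ is the indicator function of $[t,1]$, then by \eqref{eq:ident} the integral of $\bar d$ over $[t,b]$ is $\frac12(1-t+E)\le\frac12(1-t)$. By \eqref{eq:l} this means that $l\ge b-t$, which proves the claim.

\emph{Suppose that $\Psi(t)\ge0$.} Since $K(0)<0$, the function $K$ has a largest zero $\alpha\in(0,t]$, and $K\ge0$ on $[\alpha,t]$. It suffices to show that $\Psi(\alpha)\le0$. We have $l=b-\alpha$. Put $h=2(t-\alpha)$ and $B=b-2l=c-h\ge0$. Then $\alpha=l+B$ and $\alpha-c=l-h$, so
$$\Psi(\alpha)\le(\eta-l)B-\alpha h .$$
If $\varepsilon\ge\alpha$, then $\eta=\varepsilon-\alpha<l$ and we are done. Otherwise $j=k$, $i=k-1$ and $\eta=l+\varepsilon$, and \eqref{eq:l} becomes $\alpha=\varepsilon+kB$. This gives $E=-(k-\frac12)h$. Thus $h$, $B$ and $A=\varepsilon$ are the values belonging to $w=0$, and
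$$\Psi(\alpha)\le AB-(A+kB)h=\Phi(0)\le0 .$$

\emph{Suppose that $\Psi(t)<0$.} Then $t>c$ and $G(t)=t(b-t)$. If $\varepsilon<t$, then at $\alpha=t$ we would have $\eta\ge b-t$, and hence $\Psi(t)\ge(l-b+t)^2$. If $\varepsilon=t$, then $l=\frac b2$ and again $\Psi(t)\ge0$. So $t<\varepsilon$ and $j=k+1$. Increase $\alpha=t+v$, starting from $t$, until one of the following three events first occurs. It suffices to show that $\Psi(\alpha)\ge0$ at that moment.
\begin{itemize}
\item $3v=t-c$. Then $K\ge0$ gives $l\ge4v$, while $G=8v^2$.
\item $\alpha=\varepsilon$. Then $l=\frac b2$, while $G=t(b-t)-v(2t+c-5v)\le\frac14b^2$.
\item $K(\alpha)=0$ and $\alpha<\varepsilon$. Then $l=t-c+v$, $i=k$ and $\eta=\varepsilon-\alpha<l$. Put $h=2v$ and $B=b-2l=c-h\ge0$. Now \eqref{eq:l} becomes $\eta=kB$, which gives $E=-(k-\frac12)h$. Thus $h$, $B$ and $A=b-\varepsilon$ are the values belonging to $w=0$. Substituting $t-c=A+kB+v$ and $t-3v=A+jB$, we obtain
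$$\Psi(\alpha)=(A+jB)h+h^2-AB=-\Phi(0)\ge0 . \qedhere$$
\end{itemize}
\end{proof}

For $(b,c)\in\RR^2$, let $\pi_{b,c}$ be the optimal pairing given by Lemmas~\ref{lem:easy}--\ref{lem:cover}. By uniqueness, it does not depend on the choice of a root of $\Phi$ or $\Psi$. Let $C_{b,c}$ be the copula constructed from $\pi_{b,c}$ in the proof of Lemma~\ref{lem:pairing}, and let
$$P_{b,c}=(\phi_{b,c},\gamma_{b,c},\rho_{b,c})=\big(\phi(C_{b,c}),\gamma(C_{b,c}),\rho(C_{b,c})\big).$$
The copula $C_{b,c}$ is supported on finitely many segments, and the coordinates of $P_{b,c}$ are finite sums given by Lemma~\ref{lem:pairing}, \eqref{eq:segment} and \eqref{eq:mass}. We can now state the main result.

\begin{theorem}\label{thm:main}
For every copula $C$ and all $b,c\in\RR$,
\begin{equation}\label{eq:main}
\rho(C)\le\rho_{b,c}+(b-c)\big(\phi(C)-\phi_{b,c}\big)+\tfrac32c\,\big(\gamma(C)-\gamma_{b,c}\big),
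\end{equation}
with equality if and only if the pairing of $C$ is $\pi_{b,c}$. The exact region is
$$\Omega_{\phi,\gamma,\rho}=\big\{(\phi,\gamma,\rho)\mid(\phi,\gamma)\in\Omega_{\phi,\gamma},\ -\overline\rho(\phi-\tfrac32\gamma,-\gamma)\le\rho\le\overline\rho(\phi,\gamma)\big\},$$
where $\Omega_{\phi,\gamma}$ is the quadrilateral from Proposition~\ref{prop:quad} and
$$\overline\rho(\phi,\gamma)=\inf_{b,c\in\RR}\big\{\rho_{b,c}+(b-c)(\phi-\phi_{b,c})+\tfrac32c\,(\gamma-\gamma_{b,c})\big\}.$$
Every $P_{b,c}$ lies on the graph of $\overline\rho$. Conversely, over the interior of $\Omega_{\phi,\gamma}$, every point of the upper boundary is of the form $P_{b,c}$, and every point of the lower boundary is of the form $\mathcal A(P_{b,c})$.
\end{theorem}

\begin{proof}
By \eqref{eq:J}, inequality \eqref{eq:main} and its case of equality restate the optimality of $\pi_{b,c}$. In particular, $\overline\rho(\phi_{b,c},\gamma_{b,c})=\rho_{b,c}$.

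The region is compact and convex, so its fibre over each point of $\Omega_{\phi,\gamma}$ is a closed interval. The upper endpoint is an upper semicontinuous concave function of $(\phi,\gamma)$, and is therefore the infimum of its affine majorants. As $(b,c)$ runs through $\RR^2$, the vector $(b-c,\frac32c)$ runs through all gradients, and \eqref{eq:main} gives the least majorant with that gradient. So the upper endpoint is $\overline\rho$.

At an interior point of $\Omega_{\phi,\gamma}$ some affine majorant touches the graph. Then equality holds in \eqref{eq:main} for some $(b,c)$, and the boundary point is $P_{b,c}$. The statements about the lower boundary follow from the invariance under $\mathcal A$.
\end{proof}

The following examples recover the pairwise results and exhibit two kinds of boundary points.

\begin{example}\label{ex:pairs}
For $c=0$, inequality \eqref{eq:main} involves only $\rho$ and $\phi$, and it gives the supporting lines of the upper boundary found in \cite{AR}. For $b=c$ it involves only $\rho$ and $\gamma$, and it gives the supporting lines of the region in \cite{ARS}. For $b=0$ and $0\le t\le1$, Lemma~\ref{lem:easy} gives $\rho=1-2t^3$ and $\phi-\frac32\gamma=\frac12(3t^2-1)$. After reflection this is the lower bound $\rho\ge2\big(\frac{2\phi+1}3\big)^{3/2}-1$ of \cite{KS}.
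\end{example}

\begin{example}\label{ex:zero}
Let $0<c<\frac12$ and $b=\frac32-c$. Then $t=\frac34$, $k=0$ and $e=\frac12-c$, and we are in case (c) of Lemma~\ref{lem:first}. The pairing consists of the fork of width $e$, the negative diagonal over $[\frac12-\frac{3c}4,\frac12+\frac c4]$, and two positive segments with edge vector $(\frac c4,\frac c4)$ and mass $\frac c4$. These two start at $(\frac12-c,1-\frac c2)$ and $(\frac12+\frac c4,1-\frac c4)$. Formula \eqref{eq:segment} gives
$$P_{b,c}=\big(\tfrac34c^2-\tfrac18,\ 0,\ \tfrac18+\tfrac98c^2-c^3\big).$$
Consequently, if $\gamma(C)=0$ and $-\frac18<\phi(C)<\frac1{16}$, the exact range of $\rho(C)$ is described by
$$|\rho(C)|\le\frac5{16}+\frac32\phi(C)-\Big(\frac{8\phi(C)+1}6\Big)^{3/2}.$$
For $\phi(C)=0$ the bound is $\frac5{16}-\frac{\sqrt6}{36}$. The fork has slopes $\pm\frac12$, so by the case of equality in Theorem~\ref{thm:main} no shuffle of $M$ attains these bounds. In contrast, the whole boundary of the polyhedron in \cite{KLMS} is attained by shuffles.
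\end{example}

\begin{example}
Let $b=\frac45$ and $c=\frac3{10}$. Then $k=j=1$, $e=\frac15$ and $E=\frac1{20}$, and Lemma~\ref{lem:second} applies. For $w\ge E$ we have $\Phi(w)=10w^2-3w+\frac7{50}$, with the admissible root $w=\frac{15-\sqrt{85}}{100}$. Put $a=\frac35-w$. The negative part consists of the segment from $(0,a)$ to $(w,a-2w)$ with mass $w$ and the core on $[w,a-2w]$. The positive part is the path through $(a-2w,\frac45-w)$, $(a,\frac45)$ and $(a+\frac15,1)$, with masses $w$ and $\frac15$. The magnitudes in $[a-2w,a]$ are shared between the two parts.
\end{example}

\section{Concluding remarks}

We have described the exact region of Spearman's footrule, Gini's gamma and Spearman's rho. Over the interior of the footrule--gamma quadrilateral, every point of the upper or lower boundary corresponds to a unique pairing, which consists of finitely many segments.

The region is strictly smaller than the set cut out by its three pairwise projections. By \cite[Corollary 2.4]{ARS}, $\gamma=0$ allows every value $|\rho|\le\frac{144+9\sqrt6}{500}\approx0.3321$. By Example~\ref{ex:pairs}, $\phi=0$ allows negative values of $\rho$ down to about $-0.615$. So the triple $(0,0,-0.33)$ satisfies all pairwise constraints, yet Example~\ref{ex:zero} excludes it.

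The spread of Spearman's rho, given footrule and gamma, is $\overline\rho(\phi,\gamma)+\overline\rho(\phi-\frac32\gamma,-\gamma)$. This function is concave and invariant under reflection, so it attains its maximum on the line $\gamma=0$. The maximum is therefore $\frac{144+9\sqrt6}{250}\approx0.6642$, slightly less than the value $\frac23$ found for Kendall's tau in \cite{KLMS}. At $\phi=\gamma=0$ the spread of tau is $\frac23$, whereas that of rho is only $\frac58-\frac{\sqrt6}{18}\approx0.4889$.

We have not treated the four-dimensional regions obtained by adding a further measure. Adding Blomqvist's beta keeps the problem linear, since it only adds a constant reward for positive pairs to $J_{b,c}$. Adding Kendall's tau makes the problem quadratic, and Lemma~\ref{lem:cert} no longer applies.

\end{document}
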